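# Predictor-corrector forecasting of distributions carried by an unknown smooth flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving populations are often seen only through unlabeled snapshots (e.g. developing cells, strategic agents, crowded tracking scenes). We ask how accurately snapshots at times $jh$, $j\in S\subset\mathbb Z$, determine the population at time $0$ when it is carried by an unknown smooth velocity field. Second-order Wasserstein guarantees are known for Gaussians, and the case of general measures was left open. We show that, in dimension at least two, the answer is arithmetic. Order $h^r$ is attainable exactly when some moving average on $S$ with *integer* weights reproduces polynomials of degree less than $r$. Thus forecasting from equally spaced snapshots is possible to every order, while interpolating midway between them is possible only to first order. Any smooth flow that fits the snapshots attains the optimal order, although the flow itself is not identifiable. We also determine the optimal order for smooth densities and the minimax rate for forecasting from a long history of samples.

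## 1 Introduction

Predicting a distribution at a time when it was not observed is a recurring task in machine learning. In single-cell genomics, measurement destroys the cells, and models are judged by how well they predict a held-out snapshot (Schiebinger et al., 2019; Tong et al., 2020). In strategic classification, a model must serve a population that has moved since it was last sampled. In both cases individuals cannot be matched across snapshots, and many different dynamics explain the same data (Weinreb et al., 2018).

Reusing the nearest snapshot gives an error of order $h$, the time step. Two families of methods aim to do better. The first takes signed combinations of snapshots (Freund & Mansour, 1997; Lampert, 2015), which helps only when the densities or the test functions are smooth. The second moves mass, using splines or geodesics in Wasserstein space (Chen et al., 2018; Benamou et al., 2019; Gallouët et al., 2024). Chewi et al. (2021) proved the first approximation guarantee for this family, of order $h^2$ for nondegenerate Gaussians, and left open the cases of general measures and noisy snapshots. Related statistical work treats diffusions or noisy observations (Lavenant et al., 2024; Yao et al., 2025), or drift of bounded variation (Srikanth & Aggarwal, 2026). To our knowledge, no method was known to beat order $h$ for general measures in dimension two or more.

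In this paper, we determine the best possible order for populations that obey a continuity equation with a smooth field. Our starting point is the predictor-corrector (PC) method of Maity et al. (2023) for time-varying optimization. It anticipates smooth drift with moving averages whose signed weights satisfy moment conditions. We apply such weights to *maps*, as exponents in a composition. The composition predicts the discrepancy between two flows, and further compositions correct for the failure of the maps to commute. The algebra adapts the factorization of polynomial sequences in nilpotent groups (Lazard, 1954; Leibman, 1998; Green & Tao, 2012).

The weights must now be integers, and we prove that no method can avoid this restriction. Section 2 sets up the problem and the algorithm. Section 3 gives matching upper and lower bounds, Section 4 gives three applications, and Section 5 concludes. Proofs are in Appendix A.

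## 2 Framework and Algorithm

Fix an integer $k\ge2$ and $L>0$. Let $\mathcal V_k$ be the set of smooth fields $v:\mathbb R\times\mathbb R^d\to\mathbb R^d$ whose derivatives in $(t,x)$ of orders $0,\dots,k-1$ have operator norm at most $L$. Write $\Phi^v_{a\to b}$ for the flow of $v$ from time $a$ to time $b$. A curve of probability measures is *admissible* if $\mu_t=(\Phi^v_{0\to t})_\#\mu_0$ for some $v\in\mathcal V_k$, that is, if
$$\partial_t\mu_t+\nabla\cdot(v\mu_t)=0.$$
The measure $\mu_0$ may be atomic or singular, and $v$ need not be a gradient. We write $W_p$, $1\le p\le\infty$, for the Wasserstein distances.

As an example, film a wheel that advances by exactly one spoke per frame. It looks stationary. A model that declares it stationary is wrong about the motion and about every time between frames. Yet it predicts the next frame perfectly. We shall see that both the failure and the success are general.

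Let $S\subset\mathbb Z\setminus\{0\}$ be finite and nonempty. We observe measures $\tilde\mu_j$ with $W_p(\tilde\mu_j,\mu_{jh})\le\varepsilon$ for $j\in S$, and wish to recover $\mu_0$.

**Definition 2.1 (Minimax error).** Let
$$\mathcal E_p(S,h,\varepsilon)=\inf_{\hat\mu}\ \sup\ W_p(\hat\mu,\mu_0).$$
The infimum is over all functions of the observations. The supremum is over admissible curves with $\mu_0$ supported in the unit ball, and over observations as above.

If individuals could be followed, we would average each trajectory with weights satisfying
$$\sum_{j\in S}a_j=1,\qquad\sum_{j\in S}a_j\,j^i=0\quad(1\le i<r).\tag{1}$$
For $r=2$ these are the conditions of Maity et al. (2023). Real solutions exist exactly when $r\le|S|$.

**Definition 2.2 (Integer order).** The integer order $r(S)$ is the largest $r$ for which (1) has a solution in integers.

For example, $r(\{-1,\dots,-k\})=k$, with $a_{-j}=(-1)^{j+1}\binom kj$, whereas $r(\{-1,1\})=1$.

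To see why integers matter, fix $j_0\in S$ and suppose that a field $u$ reproduces the snapshots exactly. Follow the true flow to time $t$ and return along the fitted one:
$$\Psi_t=\Phi^u_{t\to j_0h}\circ\Phi^v_{j_0h\to t}.$$
Each $\Psi_{jh}$, $j\in S$, preserves $\mu_{j_0h}$. The fitted flow predicts $\mu_0$ well if $\Psi_0$ nearly preserves it too. The maps that preserve a measure form a group, so it suffices to approximate $\Psi_0$ by a composition such as $\prod_j\Psi_{jh}^{a_j}$. Only integer powers are sure to stay in the group. This argument applies to every fitting field, which suggests the following algorithm.

**Algorithm 1 (Flow-based PC method).**

*Require:* snapshots $(\tilde\mu_j)_{j\in S}$, step $h$, and an index $j_0\in S$.

1. For $u\in\mathcal V_k$, define the residual $\Delta(u)=\max_{j\in S}W_p\big((\Phi^u_{j_0h\to jh})_\#\tilde\mu_{j_0},\tilde\mu_j\big)$.
2. Choose any $u\in\mathcal V_k$ with $\Delta(u)\le\inf\Delta+h^k$.
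3. Return $\hat\mu=(\Phi^u_{j_0h\to0})_\#\tilde\mu_{j_0}$.

We first record that the two standard alternatives do not improve on order $h$, even without noise.

**Theorem 2.3 (Lower bound for standard schemes).** Let $d\ge2$. There are $c>0$ and arbitrarily small $h$ for which each scheme below has error at least $ch$ on some admissible curve:

1. any signed mixture $\sum_ja_j\mu_{jh}$, with error measured against 1-Lipschitz functions;
2. extrapolation along the $W_2$-optimal plan from $\mu_{-2h}$ to $\mu_{-h}$, which sends a matched pair $(x,y)$ to $2y-x$.

By contrast, Theorem 3.2 below has the following special case.

**Corollary 2.4 (Noiseless forecasting).** Given exact snapshots at times $-h,\dots,-kh$, Algorithm 1 satisfies $W_p(\hat\mu,\mu_0)\le Ch^k$. The constant $C$ depends only on $k$ and $L$.

## 3 Theoretical properties of the flow-based PC algorithm

Our central estimate compares any two admissible curves. Their velocity fields may be far apart.

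**Theorem 3.1 (Stability).** For admissible curves $(\mu_t)$ and $(\nu_t)$, every $p\in[1,\infty]$ and every $h\in(0,1]$,
$$W_p(\mu_0,\nu_0)\le C\max_{j\in S}W_p(\mu_{jh},\nu_{jh})+Ch^{\min\{r(S),k\}}.$$
The constant $C$ depends only on $S$, $k$ and $L$.

Consequently, the output of step 3 for an arbitrary $u\in\mathcal V_k$ satisfies
$$W_p(\hat\mu,\mu_0)\le C\big(\Delta(u)+\varepsilon+h^{\min\{r(S),k\}}\big).\tag{2}$$
Step 2 is a nonconvex problem, but (2) certifies any fitted field through its observed residual. The exponent cannot be improved.

**Theorem 3.2 (Optimal order).** Let $d\ge2$, $p\in[1,\infty]$ and $\varepsilon\le1/2$. For all sufficiently small $h$,
$$\mathcal E_p(S,h,\varepsilon)\asymp\varepsilon+h^{\min\{r(S),k\}},$$
and Algorithm 1 attains this rate. The lower bound holds even for measures with uniformly bounded densities.

Here and below, implied constants do not depend on $h$, $\varepsilon$ or sample sizes. The condition $d\ge2$ is needed. On the line, flows preserve order, so quantiles identify the trajectories and real weights suffice.

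The integer order continues to matter for smooth densities. Each derivative adds $r(S)$ to the exponent, until the classical order $|S|$ is reached.

**Theorem 3.3 (Smooth densities).** Let $d\ge2$, let $s\ge0$ be an integer, and let $k\ge|S|+s+1$. Restrict Definition 2.1 to curves for which $\mu_0$ has a density of Sobolev norm $\|\cdot\|_{W^{s,1}(\mathbb R^d)}\le B$, where $B\ge B_0(d,s)$ is fixed. Then, for $\varepsilon\le1/2$ and sufficiently small $h$,
$$\mathcal E_1(S,h,\varepsilon)\asymp\varepsilon+h^{\min\{(s+1)\,r(S),\ |S|\}},$$
and Algorithm 1 attains this rate.

When each snapshot contains few samples, $\varepsilon$ is large. As in Maity et al. (2023), the remedy is to average over a long window. Integer weights cannot be made small, so we average the inequality of Theorem 3.1 over many step sizes.

**Theorem 3.4 (Forecasting from samples).** Let $h\le1/(4k)$ and $m=\lfloor1/h\rfloor$. Let $(\mu_t)$ be admissible, with $\mu_0$ supported in the unit ball. Suppose we observe $n\ge1$ draws from each $\mu_{-jh}$, $1\le j\le m$, all independent, and put $N=nm$. There is an estimator with
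$$\mathbb E\,W_1(\hat\mu,\mu_0)\le C\Big(h^k+N^{-\frac{k-1}{2k+d}}+\mathbb E\,W_1(\bar\mu,\mu_0)\Big),$$
where $\bar\mu$ is the empirical measure of $n\lceil m/2\rceil$ independent draws from $\mu_0$. If $d\ge3$ and $k\ge2d/(d-2)$, the minimax risk is of order
$$h^k+N^{-1/d}.$$

In this range, apart from the term $h^k$, past samples are as useful as samples from the present. Pooling a recent window without transporting it gives the bound $h+N^{-1/(d+1)}$.

**Remark 3.5 (Smooth trajectories are not enough).** The common velocity field is essential. For $A\subset S$, consider the straight line $x_A(t)=\sum_{j\in A}(t-jh)$. Let $\mu_t$ and $\nu_t$ be the laws of $x_A(t)$ for a uniformly random $A$ of even and of odd size, respectively. Toggling the element $j$ shows that $\mu_{jh}=\nu_{jh}$ for each $j\in S$. The Fourier transform of $\mu_0-\nu_0$ is $2^{1-|S|}\prod_j(1-e^{-\mathrm i\xi jh})\not\equiv0$, so by scaling $W_1(\mu_0,\nu_0)=c_Sh$ with $c_S>0$. Thus bounds on the trajectories alone give no method an order above one. This is the switching construction from tomography (Lorentz, 1949).

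## 4 Applications

We now specialize the results to three settings in which individuals cannot be followed over time.

### 4.1 Interpolation and held-out snapshots

Suppose snapshots lie on a regular grid and the target is a rational point off the grid. After rescaling, all $j\in S$ are congruent to some $c\not\equiv0$ modulo an integer. Integer weights that sum to one then give $\sum_ja_jj\equiv c$, so $r(S)=1$. By Theorem 3.2, no spline on such a design is better than first order uniformly over general measures. In particular, the second-order guarantee of Chewi et al. (2021) has no such extension. By Theorem 3.3, one derivative of the density restores second order.

A common benchmark instead deletes one grid point and keeps $m$ neighbors on each side. Real weights would give order $2m$.

**Lemma 4.1.** Let $S=\{\pm1,\dots,\pm m\}$, and let $Q$ be the least prime power exceeding $m$. Then $m\le r(S)\le Q-1$.

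Hence, whenever $m+1$ is a prime power, the $m$ later snapshots do not improve the worst-case order at all.

### 4.2 Strategic classification

Maity et al. (2023) model strategic agents by a continuity equation whose field is known. Suppose it is unknown. Treat the label as an additional coordinate with zero velocity, and let the loss $\ell(\theta,\cdot)$ be $G$-Lipschitz. Run Algorithm 1 on the last $k$ snapshots, and let $\hat\theta$ minimize $\int\ell(\theta,\cdot)\,d\hat\mu$. Then
$$\int\ell(\hat\theta,\cdot)\,d\mu_0-\inf_\theta\int\ell(\theta,\cdot)\,d\mu_0\le2G\,W_1(\hat\mu,\mu_0)\le CG(\varepsilon+h^k).$$
The loss need not be convex or differentiable. Since the bound is deterministic, the field may depend on earlier decisions, provided it lies in $\mathcal V_k$.

### 4.3 Object tracking without data association

Consider $n$ indistinguishable objects carried by a field in $\mathcal V_k$. Each of the last $k$ frames lists their positions in arbitrary order, with errors at most $\varepsilon$. Between uniform measures on $n$ points, $W_\infty$ is the bottleneck matching distance. Algorithm 1 with $p=\infty$ therefore outputs $n$ points that match the objects in the next frame one-to-one, to within $C(\varepsilon+h^k)$. The constant is independent of $n$, $d$ and the separation of the objects.

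## 5 Conclusion

We determined how accurately snapshots predict a distribution carried by an unknown smooth flow. The optimal order is governed by moving averages with integer weights, and every smooth flow that fits the data attains it. Our results concern commensurable observation times and deterministic transport. Incommensurable times, vanishing diffusion, efficient algorithms for step 2, and the sampling rate outside the range of Theorem 3.4 remain open.

## A Supplementary results and proofs

In Sections A.1–A.3 we translate time so that $0\in S$ and the target is $\tau h$, with $\tau\in\mathbb Z\setminus S$. We keep the notation $r(S)$ for the integer order of the original design.

Put $e_i(z)=(1,z,\dots,z^i)$, and let $\Lambda_i\subset\mathbb Z^{i+1}$ be the group generated by $\{e_i(j):j\in S\}$. Translations preserve the degree of a polynomial, so Definition 2.2 says that
$$e_i(\tau)\in\Lambda_i\iff i<r(S).\tag{3}$$

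### A.1 A noncommutative moving average

Fix $1\le K\le|S|$. Let $\mathcal A$ be the real algebra generated by noncommuting symbols $A_1,\dots,A_{K-1}$, where $A_m$ has weight $m$ and monomials of total weight at least $K$ are set to zero. Let $\mathcal A_{\ge i}$ be the span of monomials of weight at least $i$. For $i\ge1$, the set $G_i=1+\mathcal A_{\ge i}$ is a group, on which the weight-$i$ component is additive. Define
$$g(z)=1+\sum_{m=1}^{K-1}z^mA_m,$$
and let $\Gamma$ be the group generated by $\{g(j):j\in S\}$.

**Lemma A.1.** Let $r=\min\{r(S),K\}$. There are finitely many $w\in\Gamma$ and real numbers $c_w$ such that
$$g(\tau)=\sum_wc_ww,\qquad\sum_wc_w=1,\qquad w-g(\tau)\in\mathcal A_{\ge r}\ \text{ for each }w.$$
In particular, $g(\tau)\in\Gamma$ if $K\le r(S)$.

*Proof.* Call $P:\mathbb R\to G_1$ *regular* if, for each $m$, its weight-$m$ component is a polynomial of degree at most $m$. Products of regular maps are regular.

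For $\gamma\in G_i$ and a polynomial $q$ of degree at most $i$, define
$$\gamma^{q(z)}=\sum_{n=0}^{K-1}\binom{q(z)}n(\gamma-1)^n.\tag{4}$$
The $n$th term has degree at most $in$ and weight at least $in$, so this map is regular. It takes values in $G_i$, has inverse $\gamma^{-q(z)}$, and is the usual power when $q(z)\in\mathbb Z$. Its weight-$i$ component is $q(z)$ times that of $\gamma$.

We construct regular maps $P_i:\mathbb R\to G_i$ with $P_i(j)\in\Gamma$ for all $j\in S$. Start with $P_1=g$, and suppose $P_i$ is given for some $i<K$.

Since $|S|\ge i+1$, the lattice $\Lambda_i$ has full rank. Choose a $\mathbb Z$-basis $b_l=\sum_{j\in S}n_{lj}e_i(j)$, $0\le l\le i$, with $n_{lj}\in\mathbb Z$, and write
$$e_i(z)=\sum_lq_{il}(z)\,b_l.$$
Each $q_{il}$ is a polynomial of degree at most $i$ that is integer on $S$. By (3), it is also integer at $\tau$ if $i<r$.

The weight-$i$ component $\pi(z)$ of $P_i(z)$ is a linear function of $e_i(z)$. Therefore
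$$\pi(z)=\sum_lq_{il}(z)\sum_jn_{lj}\pi(j).\tag{5}$$
With products taken in any fixed order, set
$$\gamma_{il}=\prod_{j\in S}P_i(j)^{n_{lj}}\in\Gamma\cap G_i,\qquad P_{i+1}(z)=\Big(\prod_l\gamma_{il}^{\,q_{il}(z)}\Big)^{-1}P_i(z).$$
The map $P_{i+1}$ is regular and sends $S$ into $\Gamma$. Its weight-$i$ component vanishes by (5), so it takes values in $G_{i+1}$. This completes the construction.

Since $G_K=\{1\}$, we obtain
$$g(\tau)=\prod_{i=1}^{K-1}\prod_l\gamma_{il}^{\,q_{il}(\tau)}.$$
The factors with $i<r$ lie in $\Gamma$. By (4), each remaining factor is a linear combination of integer powers of an element of $\Gamma\cap G_r$, with coefficients summing to one. Multiplying out gives $g(\tau)=\sum_wc_ww$ with $\sum_wc_w=1$. Modulo $\mathcal A_{\ge r}$, both $g(\tau)$ and every $w$ equal the product of the factors with $i<r$. ∎

### A.2 From the algebra to flows

Let $v,u\in\mathcal V_k$ carry $(\mu_t)$ and $(\nu_t)$ respectively, and put $\Psi_t=\Phi^u_{t\to0}\circ\Phi^v_{0\to t}$.

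**Taylor series.** For a smooth family of maps $F=(F_\eta)$ with $F_0=\mathrm{id}$, define linear operators on $C^\infty(\mathbb R^d)$ by
$$D_m^Ff=\frac1{m!}\,\partial_\eta^m(f\circ F_\eta)\big|_{\eta=0},\qquad[F]=\sum_m\eta^mD_m^F\pmod{\eta^K}.$$
The Taylor coefficient of $\eta^m\eta'^{m'}$ in $f\circ F_\eta\circ H_{\eta'}$ is $D^H_{m'}D^F_mf$. Hence $[F\circ H]=[H][F]$.

The substitution $A_m\mapsto\eta^mD_m^\Psi$ is an algebra homomorphism that sends $g(j)$ to $[\eta\mapsto\Psi_{j\eta}]$. For each $w$ in Lemma A.1, fix an expression $w=g(j_1)^{\pm1}\cdots g(j_n)^{\pm1}$ with all $j_l\in S$. With the same signs, set
$$R^w_\eta=\Psi_{j_n\eta}^{\pm1}\circ\dots\circ\Psi_{j_1\eta}^{\pm1}.$$
Then $[R^w]$ is the image of $w$. These expressions depend only on $S$, $\tau$ and $K$.

**Remainders.** Call a family *tame* if $F_\eta(x)=x+\eta\,a(\eta,x)$ for $\eta\in[0,1]$, where $a$ is smooth and its derivatives of orders $0,\dots,k-1$ are bounded in terms of $S,\tau,k,L$. If $H_\eta(x)=x+\eta\,b(\eta,x)$ is also tame, then
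$$F_\eta(H_\eta(x))=x+\eta\big(b+a(\eta,x+\eta b)\big),$$
so $F\circ H$ is tame by the chain rule.

For $j,j'\in S\cup\{\tau\}$, we have $\Phi^v_{j\eta\to j'\eta}(x)=y(j')$, where
$$y'(z)=\eta\,v(z\eta,y(z)),\qquad y(j)=x.$$
Differentiating this equation and applying Grönwall's inequality bounds the derivatives of $y$ in $(\eta,x)$ of orders $1,\dots,k-1$. These operator norm bounds do not involve $d$. So this family is tame, with $a=\int_j^{j'}v(z\eta,y(z))\,dz$. The same holds for $u$. Hence $\Psi_{j\eta}^{\pm1}$ and $R^w_\eta$ are tame.

Suppose $F,H$ are tame and $[F]\equiv[H]\pmod{\eta^r}$. Then the $\eta$-derivatives of $a-b$ of orders $0,\dots,r-2$ vanish at $\eta=0$, for every $x$. Taylor's theorem gives
$$\|F_h-H_h\|_{C^l}\le Ch^r\qquad\text{whenever }r+l\le k.\tag{6}$$

**Approximate symmetries.** Put $\rho=\max_{j\in S}W_p(\mu_{jh},\nu_{jh})$ and $\delta(F)=W_p(F_\#\mu_0,\mu_0)$. Pushing forward by $F$ multiplies $W_p$ by at most $\mathrm{Lip}(F)$. Therefore
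$$\delta(F\circ H)\le\delta(F)+\mathrm{Lip}(F)\,\delta(H),\qquad\delta(F^{-1})\le\mathrm{Lip}(F^{-1})\,\delta(F).$$
For $j\in S$, the map $\Phi^u_{jh\to0}$ sends $\mu_{jh}$ to $(\Psi_{jh})_\#\mu_0$ and $\nu_{jh}$ to $\nu_0$. Since $0\in S$, this gives
$$\delta(\Psi_{jh})\le C\,W_p(\mu_{jh},\nu_{jh})+W_p(\nu_0,\mu_0)\le C\rho.$$
Tame maps have bounded Lipschitz constants, so
$$\delta(R_h^w)\le C\rho.\tag{7}$$
Finally, $\Phi^u_{0\to\tau h}$ sends $(\Psi_{\tau h})_\#\mu_0$ to $\mu_{\tau h}$ and $\nu_0$ to $\nu_{\tau h}$. Thus
$$W_p(\mu_{\tau h},\nu_{\tau h})\le C\big(\delta(\Psi_{\tau h})+\rho\big).\tag{8}$$

### A.3 Upper bounds

*Proof of Theorem 3.1.* Take $K=\min\{r(S),k\}$. By Lemma A.1, $g(\tau)=w$ for some $w\in\Gamma$. By (6), $\sup_x|R^w_h(x)-\Psi_{\tau h}(x)|\le Ch^K$. Together with (7), this gives $\delta(\Psi_{\tau h})\le C\rho+Ch^K$. Now apply (8). ∎

*Proof of (2) and of the upper bound in Theorem 3.2.* The curve $\nu_t=(\Phi^u_{j_0h\to t})_\#\tilde\mu_{j_0}$ is admissible and has $\rho\le\Delta(u)+\varepsilon$. This proves (2). The true flow is Lipschitz, so $\Delta(v)\le C\varepsilon$. The field chosen in step 2 therefore has $\rho\le C\varepsilon+h^k$. ∎

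*Proof of the upper bound in Theorem 3.3.* Take $K=|S|$, $r=r(S)$ and $p=1$. Put
$$\sigma=(\Psi_{\tau h})_\#\mu_0=(\Phi^u_{\tau h\to0})_\#\mu_{\tau h}.$$
The flow and its inverse have $s+1$ bounded derivatives. So $\sigma$ has a compactly supported density with $W^{s,1}$ norm at most $CB$.

For the elements $w$ of Lemma A.1, write $R_\eta^w\circ\Psi_{\tau\eta}^{-1}=\mathrm{id}+E_w$. The Taylor series of this family is the image of $g(\tau)^{-1}w$. By (6), at $\eta=h$,
$$\|E_w\|_{C^{s+1}}\le Ch^r.\tag{9}$$

Since $\sum_wc_w\,g(\tau)^{-1}w=1$, the function $\sum_wc_wf(x+E_w(x))-f(x)$ vanishes to order $K$ at $\eta=0$, for every $x$ and every smooth $f$. Apply this to the entries of $f(y)=(y-x)^{\otimes l}$, $l\ge1$. It follows that $T_l=\sum_wc_wE_w^{\otimes l}$ vanishes to order $K$ at $\eta=0$. Its derivatives up to order $k-1\ge K+s$ are bounded. Hence, at $\eta=h$,
$$\|T_l\|_{C^s}\le Ch^K\qquad(1\le l\le s).\tag{10}$$

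Let $f$ be 1-Lipschitz. By mollification we may assume it is smooth. For $\theta\in[0,1]$, define
$$\phi_w(\theta)=\int f(x+\theta E_w(x))\,d\sigma(x).$$
Integrating by parts $l-1$ times and using (10) gives
$$\Big|\sum_wc_w\phi_w^{(l)}(0)\Big|=\Big|\int\langle D^lf,T_l\rangle\,d\sigma\Big|\le Ch^K\qquad(1\le l\le s).$$
For small $h$, (9) shows that $x\mapsto x+\theta E_w(x)$ is a diffeomorphism whose inverse has $s+1$ bounded derivatives. Changing variables and integrating by parts $s$ times gives
$$|\phi_w^{(s+1)}(\theta)|=\Big|\int\big\langle D^{s+1}f(x+\theta E_w),E_w^{\otimes(s+1)}\big\rangle\,d\sigma\Big|\le Ch^{(s+1)r}.$$
Taylor's theorem in $\theta$ now yields
$$\Big|\sum_wc_w\phi_w(1)-\int f\,d\sigma\Big|\le C\big(h^K+h^{(s+1)r}\big).$$

By (7), $\phi_w(1)=\int f\,d(R_h^w)_\#\mu_0$ is within $C\rho$ of $\int f\,d\mu_0$. Since $\sum_wc_w=1$, Kantorovich duality gives $\delta(\Psi_{\tau h})\le C(\rho+h^K+h^{(s+1)r})$. Conclude with (8) and $\rho\le C\varepsilon+h^k$. ∎

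### A.4 Lower bounds

From now on the target time is again $0$. Let $\kappa$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\vartheta$ be the polar angle of $(x_1,x_2)$. The field
$$\dot\varphi(t)\,\kappa(|x|^2)\,(-x_2,x_1,0,\dots,0)\tag{11}$$
rotates the unit ball with angular velocity $\dot\varphi$.

*Proof of the lower bounds in Theorems 3.2 and 3.3.* If two curves are consistent with the same observations, any estimator errs on one of them by at least half their distance at time $0$. Since $W_p\ge W_1$, it suffices to bound this distance in $W_1$.

Fix a smooth probability density $\beta$ that is supported in the ball of radius $1/2$, does not depend on $\vartheta$, and vanishes near $\{x_1=x_2=0\}$.

*Translations.* Compare the constant curve $\beta$ with its translate by $\varphi(t)$ along the first axis. For a small constant $c$, consider
$$\varphi(t)=\varepsilon,\qquad\varphi(t)=ch^k\kappa(2t/h),\qquad\varphi(t)=c\,\kappa(t)\prod_{j\in S}(t-jh).$$
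Each choice gives an admissible curve consistent with the observations $\tilde\mu_j=\beta$. The distance at time $0$ is $|\varphi(0)|$. This gives lower bounds of orders $\varepsilon$, $h^k$ and $h^{|S|}$.

*Rotations.* Let $r=r(S)$. The vector $e_r(0)$ is not in the group $\Lambda_r$ generated by $\{e_r(j):j\in S\}$. So some homomorphism $\mathbb Z^{r+1}/\Lambda_r\to\mathbb R/\mathbb Z$ is nonzero at $e_r(0)$. Lifting it to a real linear functional gives a polynomial $q$ of degree at most $r$ with
$$q(S)\subset\mathbb Z,\qquad q(0)\notin\mathbb Z.$$

Let $M=\lceil C_0h^{-r}\rceil$ and $\varphi(t)=2\pi\kappa(t)q(t/h)/M$. The coefficients of $t\mapsto q(t/h)$ are $O(h^{-r})$. Hence the field (11) lies in $\mathcal V_k$ when $C_0$ is large.

Let $\nu$ have density $\beta\cdot(1+M^{-s}\cos M\vartheta)$. This density is at most $2\beta$, and its $W^{s,1}$ norm is at most a constant $B_0(d,s)$. Let $\mu_t$ be $\nu$ rotated by $\varphi(t)$. For small $h$ and $j\in S$, the angle $\varphi(jh)$ is a multiple of $2\pi/M$. So $(\mu_t)$ and the constant curve $\nu$ have the same snapshots.

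Let $\chi$ be a smooth compactly supported function that equals $1$ on the support of $\beta$ and vanishes near $\{x_1=x_2=0\}$. Then $f=M^{-1}\chi\cos M\vartheta$ has a bounded Lipschitz constant, and
$$\int f\,d(\nu-\mu_0)=\tfrac12M^{-s-1}\big(1-\cos2\pi q(0)\big).$$
Thus $W_1(\nu,\mu_0)\ge ch^{(s+1)r}$. This completes Theorem 3.3, and the case $s=0$ completes Theorem 3.2. ∎

*Proof of Theorem 2.3.* For part 1, take a point mass that passes through the origin at time $0$ with constant speed $L$. The function $(Lh-|x|)_+$ integrates to $0$ under every snapshot and to $Lh$ under $\mu_0$.

For part 2, use (11) with a small fixed angular velocity $\omega$. For a large integer $M$, let $\alpha=2\pi/(6M)$ and $h=3\alpha/\omega$. Measure angles in units of $\alpha$. Let $\mu_{-2h}$ be uniform on the points of the unit circle at angles $6i$ and $6i+2$. Then $\mu_{-h}$ is uniform on the angles $6i-1$ and $6i+3$, and $\mu_0=\mu_{-2h}$.

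The bijection $6i\mapsto6i-1$, $6i+2\mapsto6i+3$ sends each point to its unique nearest target. It is therefore the unique optimal plan. Extrapolation puts all mass within $O(\alpha^2)$ of the angles congruent to $4$ modulo $6$. These are at distance $2\sin\alpha$ from the support of $\mu_0$. ∎

### A.5 Proof of Theorem 3.4

We build candidate curves from the odd times. We then select one using the even times, by the minimum distance method of Yatracos (1985). Put $\epsilon=N^{-(k-1)/(2k+d)}$.

**Candidates.** During $[-1,0]$, all true trajectories stay in the ball of radius $1+L$. Let $\mathcal N\subset\mathcal V_k$ be a minimal $\epsilon$-net in the supremum norm on this space-time cylinder. Functions with $k-1$ bounded derivatives on a bounded convex subset of $\mathbb R^{d+1}$ have metric entropy $O(\epsilon^{-(d+1)/(k-1)})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). So $\log|\mathcal N|\le C\epsilon^{-(d+1)/(k-1)}$.

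Let $(t_i,X_i)$ be the observations with odd $j$. For a field $u$, let $\nu_t^u$ be the empirical measure of the points $\Phi^u_{t_i\to t}(X_i)$. This is an admissible curve. For the true field, $\nu_0^v$ has the law of $\bar\mu$. If $u^*\in\mathcal N$ is within $\epsilon$ of $v$, Grönwall's inequality gives
$$\sup_{t\in[-1,0]}W_1(\nu_t^{u^*},\mu_t)\le e^L\big(\epsilon+W_1(\nu_0^v,\mu_0)\big).\tag{12}$$

**Selection.** Let $b=\lceil\epsilon^{1/k}/(8kh)\rceil$ and $J=\{2,4,\dots,2kb\}$. Since $2kbh\le1$, all times $-jh$ with $j\in J$ are observed. Define
$$D(\nu,\nu')=\frac1{|J|}\sum_{j\in J}W_1(\nu_{-jh},\nu'_{-jh}),\qquad\langle\nu,f\rangle=\frac1{|J|}\sum_{j\in J}\int f_j\,d\nu_{-jh}.$$
For each pair $u,u'\in\mathcal N$, duality provides 1-Lipschitz functions $f=(f_j)$, vanishing at the origin, with $\langle\nu^u-\nu^{u'},f\rangle=D(\nu^u,\nu^{u'})$. Let $\|\cdot\|$ be the maximum of $|\langle\cdot,f\rangle|$ over these $|\mathcal N|^2$ choices.

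Let $\tilde\mu$ denote the empirical snapshots at the times in $J$. Choose $\hat u\in\mathcal N$ to minimize $\|\nu^u-\tilde\mu\|$, and output $\hat\mu=\nu_0^{\hat u}$. Then
$$D(\nu^{\hat u},\nu^{u^*})=\|\nu^{\hat u}-\nu^{u^*}\|\le2\|\nu^{u^*}-\tilde\mu\|,$$
and therefore
$$D(\nu^{\hat u},\mu)\le3D(\nu^{u^*},\mu)+2\|\tilde\mu-\mu\|.\tag{13}$$
Given the odd observations, each $\langle\tilde\mu-\mu,f\rangle$ is an average of $nkb\ge N\epsilon^{1/k}/8$ independent, centered, bounded variables. Hoeffding's maximal inequality gives
$$\mathbb E\|\tilde\mu-\mu\|\le C\sqrt{\frac{\log(2|\mathcal N|^2)}{N\epsilon^{1/k}}}\le C\sqrt{\frac{\epsilon^{-(d+2)/(k-1)}}N}=C\epsilon.\tag{14}$$

**From the window to the target.** Apply Theorem 3.1 with $S=\{-1,\dots,-k\}$ and step $2ih$, for each $i=1,\dots,b$. Bound the maximum by the sum and average over $i$. Each $j\in J$ occurs at most $k$ times, so
$$W_1(\hat\mu,\mu_0)\le Ck^2D(\nu^{\hat u},\mu)+C(2bh)^k.$$
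Since $(2bh)^k\le C(\epsilon+h^k)$, the upper bound follows from (12)–(14).

**Minimax rate.** For $d\ge3$, distributions on the unit ball satisfy $\mathbb EW_1(\bar\mu,\mu_0)\le CN^{-1/d}$ (Fournier & Guillin, 2015). Also, $k\ge2d/(d-2)$ implies $\epsilon\le N^{-1/d}$.

For the lower bound, take $v=0$. The problem becomes estimation of a distribution on the ball from $N$ independent draws, whose minimax $W_1$ risk is at least $cN^{-1/d}$ (Singh & Póczos, 2018). The translation $ch^k\kappa(2t/h)$ from Section A.4 vanishes at every observation time, which gives the lower bound of order $h^k$. ∎

### A.6 Proof of Lemma 4.1

The earlier snapshots alone give $r(S)\ge m$. Suppose integer weights satisfy (1) with $r=Q$. Then
$$P(z)=z^m\Big(1-\sum_{j\in S}a_jz^j\Big)$$
is an integer polynomial of degree at most $2m$. It vanishes to order $Q$ at $z=1$, and its coefficient of $z^m$ is $1$. Hence $P=(1-z)^QH$, with $H\in\mathbb Z[z]$ and $\deg H\le2m-Q<m$.

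Modulo the prime dividing $Q$, we have $P\equiv(1-z^Q)H$. Since $\deg H<m<Q$, the coefficient of $z^m$ on the right is zero. This is a contradiction. ∎
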